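# A NOWHERE DIFFERENTIABLE FUNCTION WITH POINTWISE BOUNDED GENERALIZED GRADIENTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The calculus of generalized gradients depends on Lipschitz behavior, so one would like to recognize such behavior from the generalized gradients themselves. For a continuous function $f$ on a real Banach space $E$, the upper subderivative [**13**] is

$$f^{\uparrow}(x;y)=\lim_{\epsilon\searrow0}\ \limsup_{x'\to x,\ t\searrow0}\ \inf_{\|y'-y\|\le\epsilon}\frac{f(x'+ty')-f(x')}{t}.$$

It is lower semicontinuous (l.s.c.) in $y$, and Clarke's set of subgradients is

$$\partial f(x)=\{v^*\in E^*:\langle v^*,y\rangle\le f^{\uparrow}(x;y)\text{ for all }y\in E\}.$$

There are two basic criteria, due to Rockafellar and to Treiman. Both hold for l.s.c. functions, but we need only the continuous case.

THEOREM 1. [**12**] *A continuous function $f$ on $\mathbf R^n$ is Lipschitz near $x$ if and only if $\partial f(x)$ is nonempty and bounded.*

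THEOREM 2. [**15**] *A continuous function $f$ on a Banach space is Lipschitz near $x$ if and only if the sets $\partial f(x')$ have a common bound for all $x'$ near $x$.*

Treiman showed that Theorem 1 fails for l.s.c. functions in infinite dimensions, using the indicator function of a convex set at a boundary point which is not a support point. However, there are support points arbitrarily close by [**1**], and at these the set of subgradients is unbounded. His example therefore does not tell us what happens if Rockafellar's condition holds at *every* point. One might expect the Baire category theorem to supply the common bound of Theorem 2, at least on some ball.

Later criteria do not answer this question. Those for other types of subgradients retain the common bound [**4**, **14**], and those which work at a single point add a compactness assumption; see [**2**] and [**11**, Theorem 3.52]. Fonf's convex sets with no support points [**8**] lie in incomplete spaces. We know of no earlier function on a Banach space that satisfies Rockafellar's condition everywhere and is Lipschitz on no ball.

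We construct such a function on every separable infinite dimensional Banach space (Theorem 3). Each of its sets of subgradients is a compact line segment, possibly reduced to a point. Yet it has no finite one-sided derivative at any point in any nonzero direction, and it has infinite variation along every nonconstant rectifiable curve. It can be given any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\searrow0$. It follows that Treiman's upper estimate for $f^\uparrow$ can have an infinite gap at every point in every nonzero direction, and that the chain rule can fail at every point of every regular $C^1$ curve.

Section 2 gives a method for estimating the subderivative of a uniform limit. Section 3 describes the terms of a series to which the method applies, and Section 4 assembles the example. Section 5 shows that the segments cannot all be replaced by points, or even by sets of uniformly bounded diameter.

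**2. Estimates for the upper subderivative.** We write $B(y,\epsilon)$ and $\bar B(y,\epsilon)$ for open and closed balls. The lower Hadamard derivative is

$$g^{\#}(x;y)=\liminf_{y'\to y,\ t\searrow0}\frac{g(x+ty')-g(x)}{t}.$$

Ekeland's principle [**7**] will be used in the following form. Let $F$ be l.s.c. and bounded below on a complete metric space, let $F(q)$ be finite and let $\kappa>0$. Then there is a $p$ such that $F(p)+\kappa d(p,q)\le F(q)$ and $F(p')\ge F(p)-\kappa d(p',p)$ for all $p'$.

The first lemma is a version of the Bishop–Phelps argument used in [**15**].

LEMMA 1. *Let $g$ be continuous, $\epsilon,t>0$ and $\alpha\in\mathbf R$. Suppose that for each $z\in x+[0,t]\cdot\bar B(y,\epsilon)$ there is a $y'\in B(y,\epsilon)$ with $g^\#(z;y')<\alpha$. Then $g(x+ty')\le g(x)+\alpha t$ for some $y'\in\bar B(y,\epsilon)$.*

*Proof.* Give the nonempty closed set

$$P=\{(s,z):0\le s\le t,\ \|z-x-sy\|\le\epsilon s,\ g(z)\le g(x)+\alpha s\}$$

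the metric $|s-s'|+\|z-z'\|$. Apply Ekeland's principle to the function $-s$ with $\kappa<1/(1+\|y\|+\epsilon)$, and let $(s,z)$ be the resulting point. If $s<t$, the hypothesis gives $h>0$ and $y''\in B(y,\epsilon)$ with $(s+h,z+hy'')\in P$. Then $h\le\kappa h(1+\|y''\|)<h$, which is impossible. Hence $s=t$. ∎

Call a function $g$ *smooth* if it is Gateaux differentiable, its derivative $\nabla g$ is bounded, and $x\mapsto\langle\nabla g(x),y\rangle$ is continuous for each $y$. Smooth functions are Lipschitz.

LEMMA 2. *Let smooth functions $g_m$ converge uniformly to $g$, and let $D$ be dense in $E$. Suppose that for each $x\in E$, $y\in D$ and $\epsilon>0$ there are an index $N$ and a neighborhood $X$ of $x$ such that*

$$|\langle\nabla g_m(x')-\nabla g_N(x'),y\rangle|\le\epsilon\|\nabla g_m(x')\|\qquad(x'\in X,\ m\ge N).\tag{2.1}$$

*Then for each $x$ there is a $v^*\in E^*$ with $g^\uparrow(x;y)\le\langle v^*,y\rangle$ for all $y\in E$.*

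*Proof.* Fix $x$ and put

$$\Lambda=\liminf_{m\to\infty,\ x'\to x}\|\nabla g_m(x')\|.$$

If $\Lambda=\infty$, let $v^*=0$. Otherwise choose $m_k\to\infty$ and $x_k\to x$ with $\|\nabla g_{m_k}(x_k)\|\to\Lambda$, and let $v^*$ be a weak* cluster point of these derivatives.

Let $y\in D$ and $\epsilon>0$. We claim that for some $r>0$ and all large $m$,

$$\langle\nabla g_m(x')-v^*,y\rangle\le\epsilon+\epsilon\|\nabla g_m(x')\|\qquad(x'\in B(x,2r)).\tag{2.2}$$

If $\Lambda=\infty$, this follows from (2.1) with $\epsilon/2$, since $\nabla g_N$ is bounded. If $\Lambda<\infty$, use (2.1) with $\epsilon'=\epsilon/(\Lambda+1)$. Passing to the limit along $(m_k,x_k)$ gives $|\langle v^*-\nabla g_N(x),y\rangle|\le\epsilon'\Lambda$. Also $|\langle\nabla g_N(x')-\nabla g_N(x),y\rangle|\le\epsilon'$ for $x'$ near $x$. Adding these to (2.1) proves (2.2).

By (2.2), Lemma 1 applies to $g_m$ with $\alpha=\langle v^*,y\rangle+2\epsilon$. For $x'\in B(x,r)$ and $0<t<r/(\|y\|+\epsilon)$ it gives

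$$\inf_{\|y'-y\|\le\epsilon}\frac{g_m(x'+ty')-g_m(x')}{t}\le\langle v^*,y\rangle+2\epsilon.$$

By uniform convergence the same inequality holds for $g$. This proves the assertion for $y\in D$, and lower semicontinuity extends it to all $y$. ∎

Lemma 2 allows $\partial g(x)$ to be empty. The next lemma will correct this while preserving most of the oscillation of $g$.

LEMMA 3. *Let $E\ne\{0\}$ be separable, $g$ bounded and continuous, and $a_1,a_2,\dots$ positive. There is a nondecreasing $1$-Lipschitz function $\psi:\mathbf R\to\mathbf R$ such that $0\in\partial(\psi\circ g)(x)$ for all $x$, and*

$$|\psi(s)-\psi(s')|\ge n^{-1/2}(|s-s'|-a_n)\quad\text{for all }s,s',n.\tag{2.3}$$

*Proof.* Ekeland's principle with large constants gives a dense sequence $(p_k)$ and numbers $A_k\ge1$ such that $g(x)\ge g(p_k)-A_k\|x-p_k\|$ for all $x$. Put $\sigma_k=1/(kA_k)$. Choose an open interval $I_k$ containing $g(p_k)$ whose length is at most $2^{-k}a_n$ for all $n\le\sigma_k^{-2}$. Define

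$$w(s)=\inf(\{1\}\cup\{\sigma_k:s\in I_k\}),\qquad \psi(s)=\int_0^sw.$$

The set where $w<n^{-1/2}$ is covered by the $I_k$ with $n<\sigma_k^{-2}$, so it has measure at most $a_n$. This gives (2.3).

For $x$ near $p_k$ we have $\psi(g(x))\ge\psi(g(p_k))-\|x-p_k\|/k$. Every ball contains points $p_k$ with $k$ arbitrarily large. Taking $x'=p_k$ in the definition of the subderivative shows that $(\psi\circ g)^\uparrow(x;y)\ge0$ for all $x$ and $y$. ∎

**3. Ripples and walls.** In this section and the next, $E$ is separable and infinite dimensional. A *rectifiable curve* is a continuous map $[0,1]\to E$ of finite length.

We give $E$ an equivalent norm whose dual norm is strictly convex [**5**, Chapter II]. The distance to a closed subspace $F$ is then Gateaux differentiable outside $F$, since its convex subdifferential there is a convex subset of the dual unit sphere. By convexity the derivative is norm to weak* continuous outside $F$.

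Johnson and Rosenthal [**10**] proved that every separable infinite dimensional Banach space has an infinite dimensional quotient with a Schauder basis. Let $\pi:E\to Y$ be such a quotient map and $(e_k)$ a normalized basis of $Y$. We identify $Y^*$ isometrically with the functionals on $E$ that vanish on $\ker\pi$.

Call the span of $e_{2n-1}$ and $e_{2n}$ the *$n$th block*, and let $Q_n$ be the basis projection that deletes the first $n-1$ blocks. Put

$$F_n=\ker(Q_n\pi),\qquad d_n(x)=\operatorname{dist}(x,F_n),\qquad \zeta_n(x)=e^*_{2n-1}(\pi x)+i\,e^*_{2n}(\pi x)\in\mathbf C.$$

The seminorms $d_n$ decrease pointwise to $0$. There is a $C\ge1$ such that, for all $n$ and $x$,

$$|\zeta_n(x)|\le Cd_n(x),\qquad\|Q_n\pi x\|\le Cd_n(x).\tag{3.1}$$

Fix

$$\delta=\frac1{100C},\qquad\eta_n=\delta^{2n^2}.$$

By separability we can also fix unit functionals $z_n^*\in E^*$ with the following property: for each $y\ne0$, some $z^*$ with $\langle z^*,y\rangle>0$ equals $z_n^*$ for infinitely many odd $n$.

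LEMMA 4. *There are smooth functions $R_1,R_2,\dots$ such that*

$$|R_j|\le1,\qquad|R_{j+1}|\le\delta|R_j|,\qquad\|\nabla R_j\|\le\delta^j|R_j|^{1/2},\tag{3.2}$$

*and on each nonconstant rectifiable curve some $R_j$ takes both positive and negative values.*

*Proof.* Consider the Weierstrass series

$$W(x)=\sum_{n\ge1}3^{-n}\cos\big(3^{n^2}\langle z_n^*,x\rangle\big).$$

Suppose $W$ is constant on a nonconstant curve of length $\ell<\infty$. There is a $c>0$ such that $z_n^*$ has oscillation $c$ on the curve for infinitely many $n$. For such $n$ there are at least $3^{n^2}c/\pi-2$ nonoverlapping subarcs over each of which the $n$th term changes by $2\cdot3^{-n}$. The sum of the later terms changes by at most $3^{-n}$, so the sum of the earlier terms changes by at least $3^{-n}$. Thus

$$3^{-n}(3^{n^2}c/\pi-2)\le\ell\sum_{m<n}3^{m^2-m},$$

which is false for large $n$.

Every open set is a countable union of balls $B(p_k,\rho_k)$ with $\rho_k\le1$. The smooth function $\sum_k2^{-k-3}(\rho_k^2-\|x-p_k\|^2)_+^2$ is positive exactly on that set. Enumerate the rationals as $(q_j)$. Subtracting two such functions gives a smooth $T_j$ with $|T_j|\le1$ and $\|\nabla T_j\|\le1$ which has the same sign as $W-q_j$ everywhere. Put

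$$S_j=(\delta/2)^jT_1\cdots T_j,\qquad R_j=S_j|S_j|.$$

Since $2j\le2^j$, (3.2) holds.

The range of $W$ on a nonconstant rectifiable curve has a nonempty interior $I$. Let $j$ be the first index with $q_j\in I$. On the part of the curve where $W\in I$, the factors $T_1,\dots,T_{j-1}$ have constant nonzero signs, while $T_j$ takes both signs. ∎

Our series has two kinds of terms. The first kind will destroy directional derivatives.

*Definition* 1. For odd $n$, a *ripple of index $n$* is a function

$$\phi(x)=\Phi\big(\zeta_n(x)+k(\langle z_n^*,x\rangle)\big).$$

Here $k:\mathbf R\to\mathbf C$ is $C^1$ with $|k|,|k'|\le\eta_n$. The function $\Phi:\mathbf C\to\mathbf R$ is $C^1$ and Lipschitz, and its radial derivative vanishes for $|\zeta|\ge2\eta_n$.

The second kind will obstruct rectifiable curves. It is suggested by the counterexamples of Dieudonné [**6**], Yorke [**16**] and Godunov [**9**] to Peano's theorem, in which approximate solutions escape into ever later coordinates. We need a smooth signed version of $d_n$.

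Let $\tau$ be the odd $C^1$ function with $\tau'(s)=\min\{1,(3/2-|s|)_+\}$. Then

$$0\le1-|\tau|\le\tau',\qquad |\tau(s)|\ge\tfrac23|s|\ \text{ for }|s|\le\tfrac32,\qquad|\tau(s)-s\tau'(s)|\le1.\tag{3.3}$$

For even $n$, let $v_n=\operatorname{Re}\zeta_n$ and choose $u_n\in E$ with $\pi u_n=e_{2n-1}$. Let $\sigma=1$ if $v_n(x)\ge0$ and $\sigma=-1$ otherwise. Define

$$G_n(x)=d_n(x+\sigma\eta_nu_n),\qquad s_n(x)=\frac{v_n(x)}{\eta_nG_n(x)},\qquad H_n(x)=G_n(x)\,\tau(s_n(x)).$$

From (3.1), the inequality $d_n(u_n)\le1$ and the choice of $\eta_n$ we get

$$G_n\ge\eta_n/C,\qquad|G_n-d_n|\le\eta_n,\qquad\sum_{l>n}\eta_l\le\delta^nG_n.\tag{3.4}$$

Near the hyperplane $v_n=0$ we have $H_n=v_n/\eta_n$. Hence $H_n$ is smooth, with

$$\nabla H_n(x)=\frac{\tau'(s_n)}{\eta_n}\,v_n+\big(\tau(s_n)-s_n\tau'(s_n)\big)\nabla d_n(x+\sigma\eta_nu_n).\tag{3.5}$$

Also $|H_n|\le d_n+\eta_n$, so $H_n\to0$ pointwise. Fix positive integers $j(n)$, for even $n$, which take each value infinitely often.

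*Definition* 2. For even $n$, a *wall of index $n$* is a function $\phi=\Phi\circ\theta_n$, where

$$\theta_n=H_n-(1-2^{-n})R_{j(n)}$$

and $\Phi:\mathbf R\to\mathbf R$ is $C^1$ and vanishes outside $[-\eta_{n+1},\eta_{n+1}]$.

Ripples and walls are smooth. The following estimate is the main step of the construction. It holds no matter how steep the functions $\Phi$ are.

LEMMA 5. *For each $n$ let $\phi_n$ be a ripple or a wall of index $n$, and put $g_m=\phi_1+\dots+\phi_m$. Then for all $x\in E$, $m\ge N\ge1$ and $y\in F_N$,*

$$|\langle\nabla g_m(x)-\nabla g_N(x),y\rangle|\le\big(2^{-N}+d_N(x)^{1/2}\big)\,\|y\|\,\|\nabla g_m(x)\|.\tag{3.6}$$

*Proof.* All functions are evaluated at $x$ unless another argument is shown. Let $J$ be the set of $n\le m$ with $\nabla\phi_n\ne0$. Let $J_2$ consist of the even $n\in J$ with $\tau'(s_n)<\delta^n$, and let $J_1=J\setminus J_2$.

*Step 1: the form of the derivatives.* For each $n\in J$ we write

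$$\nabla\phi_n=c_n(\xi_n+r_n),$$

where $c_n\in\mathbf R$, the functional $\xi_n$ vanishes on $F_n$, and $r_n$ is small. For $n\in J_1$ this can be done with

$$\xi_n=\operatorname{Re}(\bar\lambda\zeta_n)\ \text{ for some }|\lambda|=1,\qquad|\langle\xi_n,x\rangle|\le3\eta_n,\qquad\|r_n\|\le\delta^n.\tag{3.7}$$

For a ripple, let $c_n\lambda$ be the gradient of $\Phi$ at $p=\zeta_n(x)+k(\langle z_n^*,x\rangle)$. Then $\|r_n\|\le\eta_n$. The condition on the radial derivative gives $|\operatorname{Re}(\bar\lambda p)|\le2\eta_n$, and (3.7) follows.

For a wall with $n\in J_1$, take $\xi_n=v_n$. Its coefficient in (3.5) is at least $\delta^n/\eta_n$, and the rest of $\nabla\theta_n$ has norm at most $2$. So $\|r_n\|\le2\eta_n\delta^{-n}\le\delta^n$. Since $|s_n|\le3/2$ and $|\theta_n|\le\eta_{n+1}$, (3.3) gives $\frac23|v_n(x)|/\eta_n\le|H_n|\le2$. Again (3.7) holds.

For $n\in J_2$ take $\xi_n=\nabla H_n$, so that

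$$\|r_n\|\le\delta^{j(n)}|R_{j(n)}|^{1/2}.\tag{3.8}$$

Here $1-|\tau(s_n)|<\delta^n$ and $|\theta_n|\le\eta_{n+1}\le\delta^nG_n$. Therefore

$$(1-2\delta^n)G_n\le(1-2^{-n})|R_{j(n)}|\le(1+2\delta^n)G_n.\tag{3.9}$$

*Step 2: separation of the indices in $J_2$.* Let $n<n'$ both lie in $J_2$. Since $u_n\in F_{n'}$, we have $d_{n'}(x)\le G_n$. Thus $G_{n'}\le(1+\delta^n)G_n$ by (3.4), and (3.9) gives

$$\frac{|R_{j(n')}|}{|R_{j(n)}|}\le\frac{(1+2\delta^n)(1+\delta^n)}{1-2\delta^n}\cdot\frac{1-2^{-n}}{1-2^{-n-1}}\le(1+6\delta^n)(1-2^{-n-1})<1.$$

By (3.2) this forces $j(n')>j(n)$, and then the ratio is at most $\delta$. Using (3.9) again we obtain

$$j(n')>j(n),\qquad G_{n'}\le2\delta G_n.\tag{3.10}$$

*Step 3: test vectors.* For each $n\in J$ we find $b_n\in Y$ with $\|b_n\|\le4C$ and $\langle\xi_n,b_n\rangle=1$ such that, for $l\in J\setminus\{n\}$,

$$|\langle\xi_l,b_n\rangle|\le4C\ \text{ if }l\in J_2\text{ and }l<n,\qquad\langle\xi_l,b_n\rangle=0\ \text{ otherwise}.\tag{3.11}$$

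For $l\in J_2$, (3.5) shows that $\xi_l$ vanishes on the blocks before the $l$th and has norm at most $1$ on $Q_{l+1}Y$. So for $n\in J_1$ we may take $b_n=(\operatorname{Re}\lambda)e_{2n-1}+(\operatorname{Im}\lambda)e_{2n}$, which has norm at most $2$.

Now let $n\in J_2$, and let $n'$ be the next element of $J_2$. If there is none, put $n'=\infty$ and $Q_\infty=0$. Define

$$h_0=Q_n\pi(x+\sigma\eta_nu_n),\qquad h_1=Q_{n'}\pi x+\sum_{l\in J_1,\ n<l<n'}\langle\xi_l,x\rangle b_l.$$

By (3.1), (3.4), (3.7) and (3.10),

$$\|h_0\|\le CG_n,\qquad\|h_1\|\le(3C+6)\delta G_n\le G_n/4.$$

Since $d_n$ is a seminorm vanishing on $F_n$, (3.5) gives

$$\langle\xi_n,h_0\rangle=\frac{\tau'(s_n)}{\eta_n}\big(v_n(x)+\sigma\eta_n\big)+\big(\tau(s_n)-s_n\tau'(s_n)\big)G_n.$$

After multiplication by $\sigma$, the first term is nonnegative and the second is at least $(1-\frac52\delta^n)G_n\ge\frac34G_n$. As $h_1\in Q_{n+1}Y$, the vector $h=h_0-h_1$ satisfies $|\langle\xi_n,h\rangle|\ge G_n/2$ and $\|h\|\le2CG_n$. It involves only the blocks $l$ with $n\le l<n'$, and it is annihilated by every $\xi_l$ with $l\in J_1$. Hence $b_n=h/\langle\xi_n,h\rangle$ has the required properties.

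*Step 4: the coefficients.* Put $w^*=\sum_{n\in J}c_n\xi_n$. Evaluating at $b_n$ and using (3.11) gives

$$|c_n|\le4C\Big(\|w^*\|+\sum_{l\in J_2,\ l<n}|c_l|\Big).$$

By induction, $\|w^*\|$ plus the sum of $|c_l|$ over the first $k$ elements of $J_2$ is at most $(5C)^k\|w^*\|$. By (3.10), the $k$th element $n$ of $J_2$ has $j(n)\ge k$. Consequently $|c_n|\le(5C)^n\|w^*\|$ on $J_1$ and $|c_n|\le(5C)^{j(n)}\|w^*\|$ on $J_2$. Since $5C\delta=1/20$,

$$|c_n|\,\|r_n\|\le\begin{cases}20^{-n}\|w^*\|,&n\in J_1,\\ 20^{-j(n)}|R_{j(n)}|^{1/2}\|w^*\|,&n\in J_2.\end{cases}$$

The numbers $j(n)$ with $n\in J_2$ are distinct. Summing, we get $\|\nabla g_m-w^*\|\le\frac2{19}\|w^*\|$, and so $\|w^*\|\le2\|\nabla g_m\|$.

Finally let $y\in F_N$. For $n>N$ we have $\langle\xi_n,y\rangle=0$. If also $n\in J_2$, then $|R_{j(n)}|\le2G_n\le2d_N(x)+2\eta_N$. The left side of (3.6) is therefore at most

$$\tfrac1{19}\Big(20^{-N}+\big(2d_N(x)+2\eta_N\big)^{1/2}\Big)\|y\|\,\|w^*\|,$$

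and (3.6) follows. ∎

**4. The pointwise bounded case.** It remains to choose terms that oscillate enough. For walls this is easy. For ripples it is done in the next lemma.

LEMMA 6. *Let $n$ be odd and $K>0$. There is an $M$ such that, for every sufficiently large integer $\beta$, some $M$-Lipschitz ripple $\phi$ of index $n$ with $|\phi|\le3K/\beta$ has the following property. Whenever $\|x\|,\|y\|\le n$ and $\langle z_n^*,y\rangle=1$, the oscillation of $t\mapsto\phi(x+ty)$ on $[0,4\pi/\beta]$ is at least $K/\beta$.*

*Proof.* Write $\eta=\eta_n$ and $V=Cn+1$. Let $k(s)=\eta\beta^{-1}e^{i\beta s}$ and

$$p(t)=\zeta_n(x+ty)+k(\langle z_n^*,x\rangle+t),\qquad0\le t\le4\pi/\beta.$$

Then $|p(0)|\le V$, and the path $p$ has length at most $4\pi V/\beta$. We take $\beta$ so large that this is less than $\eta/2$.

Let $u$ be either $\operatorname{Re}\zeta$ or, provided $|p(0)|\ge\eta$, a branch of $\arg\zeta$ near $p(0)$. Then $|\nabla u(p(0))|\ge1/V$. Choose $t_0\in[0,2\pi/\beta)$ so that $k(\langle z_n^*,x\rangle+t_0)$ points in the direction of $\nabla u(p(0))$. Taylor's formula gives

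$$u(p(t_0))-2u(p(t_0+\pi/\beta))+u(p(t_0+2\pi/\beta))\ge\frac{4\eta}{V\beta}-O(\beta^{-2}),$$

uniformly in $x$ and $y$. So for large $\beta$ the oscillation of $u\circ p$ is at least $\eta/(V\beta)$.

Take $C^1$ functions $\chi_1,\chi_2:\mathbf C\to[0,1]$ such that $\chi_1=0$ for $|\zeta|\le\eta/4$ and $\chi_1=1$ for $|\zeta|\ge\eta/2$, while $\chi_2=1$ for $|\zeta|\le3\eta/2$ and $\chi_2=0$ for $|\zeta|\ge2\eta$. Put

$$\Phi(\zeta)=\frac{2K}\beta\chi_1(\zeta)\cos(m_1\beta\arg\zeta)+\frac K\beta\chi_2(\zeta)\cos(m_2\beta\operatorname{Re}\zeta).$$

Here $m_1\ge2\pi V/\eta$ is a fixed integer. The first summand then has a Lipschitz constant $M_1$ independent of $\beta$. Fix a positive integer $q\ge4\pi VM_1/K$, and then fix $m_2\ge(q+2)\pi V/\eta$. The functions $\Phi$ and $k$ define a ripple with the stated bounds.

If $|p(0)|\ge\eta$, then $\chi_1=1$ along $p$ and the first cosine takes both values $\pm1$. Hence $\Phi\circ p$ has oscillation at least $2K/\beta$.

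If $|p(0)|<\eta$, then $\chi_2=1$ along $p$, and there are $q$ nonoverlapping subarcs over each of which the second summand changes by $2K/\beta$. One of them has length at most $4\pi V/(q\beta)$. Over that subarc the first summand changes by at most $K/\beta$. ∎

THEOREM 3. *Let $E$ be a separable infinite dimensional Banach space. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\searrow0$. There is a bounded continuous function $f:E\to\mathbf R$ such that*

(i) *$|f(x)-f(x')|\le\omega(\|x-x'\|)$ for all $x,x'\in E$;*

(ii) *for every $x\in E$ there is a $v_x^*\in E^*$ with $\partial f(x)=[0,1]\cdot v_x^*$;*

(iii) *for every $x\in E$ and $y\ne0$,*

$$\limsup_{t\searrow0}\frac{|f(x+ty)-f(x)|}{t}=\infty;$$

(iv) *$f\circ\gamma$ has infinite variation for every nonconstant rectifiable curve $\gamma$.*

*Proof.* We may use the norm of Section 3, scaled so that it does not exceed the given norm.

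Put $g_0=0$. Suppose that $g_{n-1}$, with Lipschitz constant $\ell$, and positive numbers $a_1,\dots,a_{n-1}$ have been chosen. Let $K=8\pi n(\ell+1)+6$, and let $\beta\ge4\pi n$ be a large integer. For odd $n$ let $\phi_n$ be the ripple of Lemma 6. For even $n$ let $\phi_n$ be the wall with

$$\Phi(s)=\frac K\beta\sin^2\Big(\frac{\pi\beta s}{\eta_{n+1}}\Big)\qquad(|s|\le\eta_{n+1}).$$

In both cases $|\phi_n|\le3K/\beta$, and $\phi_n$ has a Lipschitz constant independent of $\beta$. By the assumptions on $\omega$ we can fix $\beta$ so large that

$$|\phi_n(x)-\phi_n(x')|\le2^{-n}\omega(\|x-x'\|),\qquad|\phi_n|\le2^{-n}\min\{1,a_1,\dots,a_{n-1}\}.$$

Put $a_n=1/\beta$ and $g_n=g_{n-1}+\phi_n$.

The functions $g_n$ converge uniformly to a bounded continuous function $g$, and $|g-g_n|\le a_n$. Take $\psi$ from Lemma 3 and let $f=\psi\circ g$. Statement (i) is immediate.

*Proof of* (ii). Since $d_N(x)\to0$ and each $d_N$ is continuous, (3.6) implies (2.1) for the dense set $D=\bigcup_NF_N$. Given $x$, let $v^*$ be the functional provided by Lemma 2. Because $\psi$ is nondecreasing and $1$-Lipschitz,

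$$f^\uparrow(x;y)\le\max\{0,g^\uparrow(x;y)\}\le\max\{0,\langle v^*,y\rangle\}.\tag{4.1}$$

Thus $\partial f(x)$ is a closed convex subset of $[0,1]\cdot v^*$. It contains $0$ by Lemma 3.

*Proof of* (iii). After multiplying $y$ by a positive number, we have $\langle z_n^*,y\rangle=1$ and $\|x\|,\|y\|\le n$ for infinitely many odd $n$. Fix such an $n$, and let $K,\ell,\beta$ be the constants of the $n$th step. By Lemma 6 there is a $t$ with $0<t\le4\pi/\beta\le1/n$ and $|\phi_n(x+ty)-\phi_n(x)|\ge K/(2\beta)$. Hence

$$|g(x+ty)-g(x)|\ge\frac K{2\beta}-\ell nt-2a_n\ge nt+a_n.$$

By (2.3), $|f(x+ty)-f(x)|\ge n^{1/2}t$.

*Proof of* (iv). By Lemma 4 there are an index $j$ and points $x^+,x^-$ on $\gamma$ with $R_j(x^+)>0>R_j(x^-)$. As $n\to\infty$ through the even numbers with $j(n)=j$, we have $\theta_n(x^\pm)\to-R_j(x^\pm)$. So for arbitrarily large even $n$, the range of $\theta_n\circ\gamma$ contains $[-\eta_{n+1},\eta_{n+1}]$ and $\gamma$ has length at most $n$.

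Fix such an $n$, with its constants $K,\ell,\beta$. There are $4\beta$ nonoverlapping subarcs over each of which $\phi_n$ changes by $K/\beta$. Writing $\Delta$ for the increments over these subarcs, we have

$$\sum(|\Delta g|-a_n)\ge4\beta\Big(\frac K\beta-3a_n\Big)-\ell n=4K-12-\ell n\ge n.$$

By (2.3), $\sum|\Delta f|\ge n^{1/2}$. ∎

*Note.* The condition on $\omega$ is necessary. If $\liminf_{t\searrow0}\omega(t)/t<\infty$, then subdividing line segments shows that every function satisfying (i) is Lipschitz.

Theorem 3 of [**15**] gives the estimate $f^\uparrow(x;y)\le\limsup_{x'\to x}f^\#(x';y)$ for continuous $f$. For our function the two sides are infinitely far apart whenever $y\ne0$. Recall that $f$ is *directionally Lipschitz* at $x$ if, for some $y_0$, the quotients $(f(x'+ty')-f(x'))/t$ are bounded above for $x'$ near $x$, $y'$ near $y_0$ and small $t>0$.

COROLLARY 1. *For the function constructed in Theorem 3, every $x$ and every $y\ne0$,*

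$$0\le f^\uparrow(x;y)<\infty=\limsup_{x'\to x}f^\#(x';y).$$

*In particular, $f$ is nowhere directionally Lipschitz.*

*Proof.* The bounds on $f^\uparrow$ follow from (ii) and (4.1). Suppose that $f^\#(\cdot\,;y)<\alpha$ near $x$. Applying Lemma 1 and letting $\epsilon\searrow0$ gives $f(x'+ty)\le f(x')+\alpha t$ for $x'$ near $x$ and small $t>0$. Then $t\mapsto f(x+ty)-\alpha t$ is monotone on an interval, contrary to (iv). If $f$ were directionally Lipschitz at $x$, such an $\alpha$ would exist for any nonzero $y$ close to $y_0$. ∎

For a locally Lipschitz function $f$ and a $C^1$ curve $\gamma$, the chain rule [**3**] states that

$$\partial(f\circ\gamma)(t)\subset\{\langle v^*,\gamma'(t)\rangle:v^*\in\partial f(\gamma(t))\}.\tag{4.2}$$

COROLLARY 2. *Let $f$ be as in Theorem 3, and let $\gamma:\mathbf R\to E$ be $C^1$ with nowhere vanishing derivative. For every $t$, the left side of* (4.2) *is $\mathbf R$ and the right side is a bounded interval.*

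*Proof.* The statement about the right side follows from (ii). Let $c\in\mathbf R$. By (iv), the continuous function $f(\gamma(t))-ct$ is monotone on no interval, so its points of local minimum are dense. Using these points in the definition of the subderivative gives $(f\circ\gamma)^\uparrow(t;y)\ge cy$ for all $t$ and $y$. ∎

**5. The case of bounded diameters.** The segments in Theorem 3 cannot all be points, and their lengths must be unbounded on every ball. Indeed, once the diameters are controlled, the category argument mentioned in the introduction does succeed.

THEOREM 4. *Let $f$ be continuous on a Banach space $E$, and let $U\subset E$ be open. Suppose that, for some $d<\infty$, the set $\partial f(x)$ is nonempty and has diameter at most $d$ for every $x\in U$. Then $f$ is locally Lipschitz on a dense open subset of $U$.*

*Proof.* Give $E\times\mathbf R$ the sum norm, and let $\rho$ be the distance to the epigraph of $f$. We use three facts from [**3**, Chapter 2]. Clarke's derivative $\rho^\circ(z;w)$ is upper semicontinuous in $z$. It is the maximum of $\langle\cdot\,,w\rangle$ over $\partial\rho(z)$, which lies in the dual unit ball. At $z=(x,f(x))$ it is nonnegative, and it vanishes exactly when $w$ lies in the epigraph of $f^\uparrow(x;\cdot)$.

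For $x\in U$ we have $f^\uparrow(x;0)\ge0$, since $\partial f(x)\ne\emptyset$. Hence the relatively closed sets

$$U_k=\{x\in U:\rho^\circ((x,f(x));(0,-1))\ge1/k\}$$

cover $U$. By Baire's theorem the union of their interiors is dense in $U$.

If $x\in U_k$, there is a $(u^*,-r)\in\partial\rho(x,f(x))$ with $r\ge1/k$ and $\|u^*\|\le1$. This functional is nonpositive on the epigraph of $f^\uparrow(x;\cdot)$, so $u^*/r\in\partial f(x)$. Every element of $\partial f(x)$ therefore has norm at most $k+d$. By Theorem 2, $f$ is locally Lipschitz on the interior of $U_k$. ∎
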